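# Sparseness of Gaussian Support Vector Machines—Sharp Bounds without a Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart proved that the fraction of support vectors of the Gaussian L1-SVM tends to twice the Bayes risk if the inputs have a Lebesgue density, the problem is noisy and non-trivial, and the regularization vanishes slowly enough. We establish this limit for a large class of singular input distributions, with no condition on the labels and for an explicit range of regularization parameters. The class contains all mixtures of densities on algebraic sets of positive dimensions, and many fractal measures. It includes problems whose population solution puts the entire input distribution on the margin, so that the known argument cannot apply. We also show that the extension is false for general universal analytic kernels.

## 1 Introduction

Let $T=((x_1,y_1),\dots,(x_n,y_n))$ be a training set with inputs in a closed ball $X\subset\mathbb R^d$ and labels in $Y:=\{-1,1\}$. The L1-SVM (cf. [1]) computes a solution $(f_{T,\lambda},b_{T,\lambda})$ of

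$$\min_{f\in H,\ b\in\mathbb R}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL\big(y_i(f(x_i)+b)\big),\tag{1}$$

where $\lambda>0$ and $L(t):=\max\{0,1-t\}$. Unless stated otherwise, $H$ is the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel $k(x,x')=\exp(-\sigma^2|x-x'|^2)$ with fixed $\sigma>0$. The solution has an expansion

$$f_{T,\lambda}=\frac1{2\lambda}\sum_{i=1}^ny_i\alpha_ik(x_i,\cdot),\tag{2}$$

and the cost of evaluating it is governed by the number $\#SV(f_{T,\lambda})$ of support vectors, i.e. of samples with $\alpha_i\ne0$.

Steinwart [2] found the limit of $\#SV(f_{T,\lambda_n})/n$ for inputs with a Lebesgue density, and he singled out the density as probably the most restrictive assumption on the distribution. It fails, for instance, if the inputs are normalized, if one feature is categorical, or if the classes lie on surfaces. In such cases a positive fraction of the population can lie exactly on the margin, which suggests that the limit should be larger. We show that for the Gaussian kernel and a broad class of singular distributions it is not.

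Section 2 fixes notation and reviews earlier work. The new results are stated and illustrated in Section 3 and proved in Section 4.

## 2 Notations and known results

The samples are i.i.d. with distribution $P$. The marginal $P_X$ is always free of atoms, and $\mathcal R_P$ denotes the Bayes risk. We write $\mathcal R_{L,P}(g)$ and $\mathcal R_{L,T}(g)$ for the mean of $L(yg(x))$ under $P$ and over $T$. We say that $P$ has two non-vanishing classes if both $\{P(1|x)>1/2\}$ and $\{P(1|x)<1/2\}$ have positive $P_X$-measure. A kernel is universal if its RKHS is dense in $C(X)$. The Gaussian kernel is universal, and hence $\inf_{f\in H}\mathcal R_{L,P}(f)=2\mathcal R_P$ (cf. [3]).

The coefficients in (2) maximize $\sum_i\alpha_i-\frac1{4\lambda}\sum_{i,j}y_iy_j\alpha_i\alpha_jk(x_i,x_j)$ subject to $\sum_iy_i\alpha_i=0$ and $0\le\alpha_i\le1/n$. They are almost surely unique, because the $x_i$ are distinct. For $g:=f_{T,\lambda}+b_{T,\lambda}$ the optimality conditions give

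$$y_ig(x_i)>1\ \Rightarrow\ \alpha_i=0,\qquad y_ig(x_i)<1\ \Rightarrow\ \alpha_i=1/n.\tag{3}$$

Comparison with the zero function shows $\|f_{T,\lambda}\|_H\le\lambda^{-1/2}$. A support vector is called *free* if $0<\alpha_i<1/n$. It then satisfies $g(x_i)=y_i$. Let $\#FSV$ be the number of free support vectors. Strong duality and the box constraints yield, as in [2],

$$\sum_{i}\alpha_i=2\lambda\|f_{T,\lambda}\|_H^2+\mathcal R_{L,T}(g),\qquad \sum_i\alpha_i\le\frac{\#SV}n\le\sum_i\alpha_i+\frac{\#FSV}n.\tag{4}$$

Asymptotic lower bounds on $\#SV$ were established in [4]. For the Gaussian kernel, the main result of [2] (Theorem 3.5 and Example 3.7 there) is

$$\frac{\#SV(f_{T,\lambda_n})}n\to2\mathcal R_P\quad\text{in probability.}\tag{5}$$

It is proved under four assumptions: $P_X$ has a Lebesgue density; $P(1|x)\notin\{0,1/2,1\}$ with positive probability; $P$ has two non-vanishing classes; and $\lambda_n\to0$ sufficiently slowly. It is remarked in [2] that the first assumption can be relaxed to $P_X$ vanishing on $(d-1)$-dimensional sets, but that the mere absence of atoms should not suffice for $d>1$.

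Bartlett and Tewari [5] extended the analysis to other convex losses, again for inputs with a density, and [6] treats the $\varepsilon$-insensitive loss in regression. Learning rates for data of low intrinsic dimension are given in [7], and [8] counts support vectors when $d$ grows with $n$.

The upper bounds of [2] and [5] rest on the fact that the margin of a fixed non-constant analytic function is a null set. This idea already appears in the analysis of the $\nu$-SVM in [9]. Example 3.4 below shows that for singular $P_X$ without atoms the margin can have full measure.

To describe the distributions we treat, recall that an *algebraic set* $V\subset\mathbb R^d$ is the zero set of a real polynomial. It is *irreducible* if it is not a union of two proper algebraic subsets. Its algebraic and Hausdorff dimensions coincide, and proper algebraic subsets of an irreducible set have smaller dimension (cf. [10]). The lower Hausdorff dimension of a finite measure $\mu$ is $\dim\mu:=\inf\{\dim_HA:\mu(A)>0\}$.

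We call a finite measure on $X$ *stratified* if it is a finite or countable sum $\sum_j\mu_j$, where the $\mu_j$ are concentrated on distinct irreducible algebraic sets $V_j$ of dimensions $p_j\ge1$ and

$$\dim\mu_j>p_j-1.$$

The number $p_*:=\max_jp_j$ is its *top dimension*. The sets $V_j$ may be singular, may intersect, and may contain one another. The choice $V_j=\mathbb R^d$ is allowed.

## 3 New bounds

Our main result makes no assumption on the conditional probability $P(1|x)$.

**Theorem 3.1** *Let $P_X$ be stratified with top dimension $p_*$. If $\lambda_n\to0$ and*

$$\log(1/\lambda_n)=o\big(n^{1/p_*}\log n\big),$$

*then the Gaussian L1-SVM satisfies*

$$\frac{\#FSV(f_{T,\lambda_n})}n\to0\qquad\text{and}\qquad\frac{\#SV(f_{T,\lambda_n})}n\to2\mathcal R_P$$

*in probability.*

**Remark 3.2** A distribution with a Lebesgue density is stratified with the single set $V_1=\mathbb R^d$. Thus Theorem 3.1 contains the Gaussian case of [2, Thm. 3.5] and removes both of its assumptions on the labels. Every polynomially decreasing $(\lambda_n)$ is admissible, and the admissible range depends on $p_*$ rather than on $d$.

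**Example 3.3** The following distributions are stratified.

(a) Finite mixtures of measures which have a density with respect to the $p$-dimensional Hausdorff measure on a $p$-dimensional algebraic set, where $p\ge1$ may vary between the components. To see this, split the sets into irreducible components and collect terms. This covers spheres, unions of subspaces, matrices of bounded rank, and mixed categorical and continuous features.

(b) Atomless laws of $\Phi(\xi)$, where $\xi$ has a density on some $\mathbb R^r$ and $\Phi$ is semi-algebraic, e.g. a ReLU network. Up to a null set, $\mathbb R^r$ splits into finitely many open semi-algebraic sets on which $\Phi$ is smooth of constant rank. The image of a piece of rank $p$ lies in a $p$-dimensional algebraic set (cf. [10]), so the rank theorem reduces this case to (a).

(c) Measures of positive dimension on an algebraic curve, such as the Cantor measure, and planar measures of dimension greater than 1, such as the natural measure on the Sierpiński triangle.

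**Example 3.4** Let $\rho_+$ and $\rho_-$ be the uniform distributions on the circles $|x|=1$ and $|x|=2$ in $\mathbb R^2$, and let $P_X:=(\rho_++\rho_-)/2$. Label the circles by $+1$ and $-1$, and flip each label with probability $\zeta\in[0,1/2)$.

The function $h:=\int k(x,\cdot)\,d(\rho_+-\rho_-)(x)$ is radial, and its values on the two circles differ by $\|h\|_H^2$. Hence $2h/\|h\|_H^2+b$ equals $\pm1$ on the circles for a suitable $b$. For $\lambda\le(1-2\zeta)\|h\|_H^2/8$ this function solves the population version of (1). Indeed, the optimality conditions hold with multiplier 1 for the flipped labels and multiplier $(\zeta+8\lambda/\|h\|_H^2)/(1-\zeta)$ for the others.

So the margin of the population solution has $P_X$-measure one. Nevertheless, by Theorem 3.1 the fraction of support vectors tends to $2\zeta$.

For slowly decreasing $\lambda_n$, our method can be combined with that of [2]. Call a measure *diffuse* if it vanishes on the zero set of every non-zero function $f+b$ with $f\in H$, $b\in\mathbb R$. This includes the measures vanishing on $(d-1)$-dimensional sets.

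**Theorem 3.5** *Let $P$ have two non-vanishing classes, and let $P_X$ be the sum of a diffuse measure and a stratified measure of top dimension less than $d$. Then there is a positive null sequence $(\lambda_n^*)$ such that (5) holds whenever $\lambda_n^*\le\lambda_n\to0$.*

The theorem of [2] covers all analytic kernels. Theorem 3.1 does not extend that far, even if the kernel is universal.

**Theorem 3.6** *Let $P$ be the distribution of Example 3.4 with $\zeta=0$, so that $\mathcal R_P=0$. There are a universal kernel on $X$, analytic on $\mathbb R^2\times\mathbb R^2$, and sample sizes $n_r\to\infty$ such that the L1-SVM with this kernel satisfies*

$$P^{n_r}\big(T:\#SV(f_{T,\lambda})=n_r\text{ for all }0<\lambda\le1/4\big)\to1.$$

**Remark 3.7** The doubt expressed in [2] about atomless distributions is therefore justified for general analytic kernels. For the Gaussian kernel, a margin of positive probability is no obstacle. We do not know whether (5) holds for this kernel and *every* atomless $P_X$.

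## 4 Proofs

By (4), the main task is to bound the number of free support vectors. Suppose that linearly many of them lie on an algebraic set $V$. We redraw the samples on $V$ and show that the two decision functions nearly agree on $V$. This forces the two sets of dual coefficients, viewed as positive measures, to have nearly the same moments up to a degree of order $n^{1/\dim V}$. An independent sample, however, has too many gaps to carry such a measure.

We write $\Pi_m$ for the real polynomials of degree at most $m$ on $\mathbb R^d$. By the standard bound on the Hilbert function, their restrictions to a fixed $p$-dimensional algebraic set form a space of dimension $O(m^p)$.

The real polynomials of degree at most $l$ on $\mathbb R^p$ are denoted by $E_l$, and $\|s\|$ is the Euclidean norm of the coefficients of $s$. For $N:=\dim E_l$ we have $(l+1)^p/p!\le N\le(p+1)^l$. Moreover, $\|st\|\le\sqrt N\|s\|\|t\|$ whenever $s\in E_l$.

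The supremum norms over $X$ and $V\cap X$ are $\|\cdot\|_\infty$ and $\|\cdot\|_V$. The total mass of a measure $\nu$ is $|\nu|$, and $G(x):=e^{-\sigma^2|x|^2}$. Constants $C$ and $A$ may change from line to line but never depend on $n$ or on degrees.

We use the following form of the Vapnik–Chervonenkis inequality.

**(VC)** *For every $t>0$ there is an $\eta=\eta(t)>0$ with the following property. Given $n'$ i.i.d. points and a vector space of measurable functions of dimension $D\le\eta n'$, with probability at least $1-8e^{-\eta n'}$ the empirical and true measures differ by at most $t$ on all sets $\{\phi_1\le0,\ \phi_2\le0\}$ with $\phi_1,\phi_2$ in the space.*

Indeed, the failure probability is at most $8(en'/D)^{2D}e^{-n't^2/32}$ by [11, Ch. 12 and 13].

**Lemma 4.1** *(i) For $f\in H$, $b\in\mathbb R$ and $m\ge4$ there is a $q\in\Pi_m$ with $\|f+b-q\|_\infty\le r_m\|f\|_H$, where $r_m:=C^mm^{-m/2}$ and $C$ depends only on $\sigma$ and $X$.*

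*(ii) For $q\in\Pi_m$ we have $Gq\in H$. Multiplying $Gq$ by a coordinate function increases its norm by a factor of at most $\sqrt{m+1}/\sigma$.*

***Proof:*** The functions $((2\sigma^2)^{|a|}/a!)^{1/2}x^aG(x)$, $a\in\mathbb N_0^d$, form an orthonormal basis of $H$ (cf. [12]). This gives (ii). It also shows that $f$ extends to an entire function with $|f(z)|\le\|f\|_He^{2\sigma^2|z|^2}$.

The $j$-th Taylor coefficient of $t\mapsto f(tx)$ is a homogeneous polynomial of degree $j$ in $x$. By Cauchy's estimate on $|t|=\sqrt m$, it is bounded on $X$ by $C^mm^{-j/2}\|f\|_H$. Summing over $j>m$ gives (i). ∎

The next lemma is a Remez-type inequality. Related estimates are known on algebraic sets [13] and on fractals [14]. We give a proof because we need the exponent $c$ to be independent of $K$.

**Lemma 4.2** *Let $V$ be irreducible of dimension $p\ge1$, and let $\mu$ be a finite measure on $V\cap X$ with $\dim\mu>p-1$. There are a linear map $\pi:\mathbb R^d\to\mathbb R^p$ and a $c>0$ with the following property. For every $\varepsilon>0$ there are a Borel set $K\subset V\cap X$ with $\mu(V\setminus K)\le\varepsilon$ and an $A<\infty$ such that*

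$$\mu\big(K\cap\{|q|<e^{-tm}\|q\|_V\}\big)\le Ae^{-ct},\qquad\mu\big(K\cap\{|s\circ\pi|<e^{-tm}\|s\|\}\big)\le Ae^{-ct}\tag{6}$$

*for all $m\ge1$, $t\ge0$, $q\in\Pi_m$ and $s\in E_m$.*

***Proof:*** *Step 1: choice of $\pi$ and $K$.* The Zariski closure $V_{\mathbb C}\subset\mathbb C^d$ of $V$ is irreducible of complex dimension $p$ (cf. [15]). By Noether normalization (cf. [16]), a generic real linear map $\pi$ has the following properties:

- $|z|\le C(1+|\pi z|)$ on $V_{\mathbb C}$.
- There is a proper algebraic subset $\Sigma\subset\mathbb C^p$ such that $V^\circ:=V_{\mathbb C}\setminus\pi^{-1}(\Sigma)$ is a connected complex manifold which is dense in $V_{\mathbb C}$.
- The map $\pi:V^\circ\to\mathbb C^p\setminus\Sigma$ is a holomorphic covering with a finite number $D$ of sheets.

We scale $\pi$ so that $\pi(X)\subset\Omega:=[-1/2,1/2)^p$.

The set $V\setminus V^\circ$ is a proper algebraic subset of $V$ and hence $\mu$-null. On $V^\circ$ the map $\pi$ is locally bi-Lipschitz. Therefore $\dim\pi_*\mu>p-1+\gamma$ for some $\gamma\in(0,1)$.

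The lower dimension of a measure is the essential infimum of its lower local dimensions [17, Prop. 10.2]. So $\sup_{r>0}r^{-(p-1+\gamma)}\pi_*\mu(B(u,r))$ is finite for $\pi_*\mu$-almost all $u$. Let $K$ consist of the $x\in V^\circ\cap X$ for which this supremum, taken at $u=\pi x$, is below a large constant. Then $\mu(V\setminus K)\le\varepsilon$, and $\bar\mu:=\pi_*(\mu|_K)$ gives mass at most $Ah^{p-1+\gamma}$ to every cube of side $h$.

*Step 2: polynomials on $\mathbb R^p$.* We claim that every complex polynomial $a$ of degree at most $m$ satisfies

$$\bar\mu\big(|a|<e^{-tm}\sup\nolimits_\Omega|a|\big)\le Ae^{-\gamma t/(2p)}.\tag{7}$$

Assume $\sup_\Omega|a|=1$ and put $v:=m^{-1}\log|a|$. Let $v_J$ be obtained by averaging $v$ over the dyadic subcubes of $\Omega$ of side $2^{-J}$. Then $v_J\to v$ pointwise in $[-\infty,0]$.

The inequality of Brudnyi and Ganzburg [18] states that $\sup_\Omega|a|\le(4p/\mathrm{vol}\,B)^m\sup_B|a|$ for measurable $B\subset\Omega$. (For complex $a$, apply it to $\mathrm{Re}(e^{i\vartheta}a)$.) Thus $\mathrm{vol}(\Omega\cap\{v<-t\})\le4pe^{-t}$, and integration gives $v_J\ge-pJ-C$ everywhere on $\Omega$.

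For $z\in\mathbb C$ and $h>0$ we have

$$\int_{\mathbb R}\big(\log|t+h-z|-\log|t-z|\big)^2dt\le\int_{\mathbb R}\log^2|1+h/t|\,dt=Ch.$$

On almost every line parallel to a coordinate axis, $a$ has at most $m$ roots. By Minkowski's inequality, the difference between $v$ and its translate by $h$ along that axis therefore has squared $L^2(\Omega)$-norm at most $Ch$. Comparing the averages over adjacent dyadic cubes, we obtain $\int_\Omega(v_{J+1}-v_J)^2du\le C2^{-J}$.

The integrand is constant on dyadic cubes of side $2^{-J-1}$, so Step 1 yields $\int(v_{J+1}-v_J)^2d\bar\mu\le A2^{-\gamma J}$. Hence $\sum_{j\ge J}|v_{j+1}-v_j|$ exceeds 1 only on a set of $\bar\mu$-measure at most $A2^{-\gamma J}$. Outside this set $v\ge-pJ-C-1$, which proves (7).

*Step 3: transfer to $V$.* Fix a closed ball $\Delta\subset\mathbb C^p\setminus\Sigma$. For $q\in\Pi_m$ let $M$ be the maximum of $|q|$ on the compact set $V^\circ\cap\pi^{-1}(\Delta)$.

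Let $a_j(u)$ be the $j$-th elementary symmetric function of the $D$ values of $q$ above $u$. It is holomorphic outside $\Sigma$ and of order $O((1+|u|)^{jm})$. By the theorems of Riemann and Liouville, it is a polynomial of degree at most $jm$.

For polynomials of degree at most $Dm$, the coefficient norm and the supremum norms over $\Omega$ and over any fixed complex ball are equivalent up to factors $C^m$. Since $|a_j|\le2^DM^j$ on $\Delta$, we get $|a_j|\le C^mM^j$ on every fixed bounded set. The values of $q$ above $u$ are bounded by $2\max_j|a_j(u)|^{1/j}$. Hence $|q|\le C^mM$ on every fixed bounded subset of $V_{\mathbb C}$. In particular,

$$\|q\|_V\le C^mM,\qquad\text{and}\qquad\|s\|\le C^mM\ \text{ if }q=s\circ\pi.\tag{8}$$

We may thus assume $M>0$. As $m$ and $q$ vary, the functions $m^{-1}\log(|q|/M)$ are plurisubharmonic on $V^\circ$, are locally uniformly bounded above, and have maximum 0 on a fixed compact set. On a connected complex manifold, a sequence of plurisubharmonic functions which is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ (apply [19, Thm. 3.2.12] in charts). So our family is bounded in $L^1_{\rm loc}$.

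Summing over the sheets, we see that the mean of $\log|a_D|$ over $\Delta$ is at least $D\log M-Cm$. Therefore $\sup_\Omega|a_D|\ge C^{-m}M^D$. On the other hand, $|a_D(\pi x)|\le|q(x)|(C^mM)^{D-1}$ for $x\in K$.

Now (7), applied to $a_D$, shows that $|q|\ge C^{-m}e^{-tDm}M$ on $K$ outside a set of measure at most $Ae^{-\gamma t/(2p)}$. Together with (8) this gives (6) with $c=\gamma/(2pD)$. ∎

We next show that $n$ random nodes cannot carry an accurate positive quadrature rule for $E_{4l}$ when $\dim E_l$ is proportional to $n$. Testing a rule with a polynomial that is positive only in a gap between the nodes is a classical device (cf. [20]). To construct such polynomials for an arbitrary target measure we use Lewis' change of basis [21].

**Lemma 4.3** *Fix $p\ge1$, $C_0\ge1$ and $\kappa\in(0,1]$, and let $N=\dim E_l\ge\kappa n$. Let $\nu$ be a probability measure on at most $n$ points of $\mathbb R^p$. Let $u_1,\dots,u_{n'}$, $n'\le n$, be i.i.d. with a law $\bar Q$ satisfying*

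$$\bar Q\big(|s|<n^{-C_0l}\|s\|\big)\le n^{-2}\qquad\text{for all }s\in E_l.$$

*Then the following holds with probability $1-o(1)$ as $n\to\infty$, uniformly in $l,\nu,n',\bar Q$. For every non-negative measure $\nu'$ on $\{u_1,\dots,u_{n'}\}$ there is an $s\in E_{4l}$ with*

$$\Big|\int s\,d(\nu-\nu')\Big|>n^{-(4C_0+3)l}\|s\|.\tag{9}$$

***Proof:*** Note that $l\to\infty$. Suppose first that some $s\in E_l$ with $\|s\|=1$ has $\int s^2d\nu\le n^{-(2C_0+1)l}$. With probability at least $1-1/n$ we have $s^2(u_i)\ge n^{-2C_0l}$ for all $i$. If $|\nu'|<1/2$, the constant 1 satisfies (9). Otherwise $s^2$ does, since $\int s^2d(\nu'-\nu)\ge n^{-2C_0l}/4$ and $\|s^2\|\le\sqrt N\le n^l$.

We may therefore assume

$$\int s^2d\nu\ge n^{-(2C_0+1)l}\|s\|^2\qquad\text{for all }s\in E_l.\tag{10}$$

In particular $N\le n$. Among all $v=(v_1,\dots,v_N)\in E_l^N$ with $\int|v|^4d\nu=N$, choose one whose coefficient matrix has maximal absolute determinant. By Lagrange's rule $\int|v|^2vv^\top d\nu$ is a multiple of the identity, and taking traces shows that it equals the identity. Since $v$ is a basis and $1\in E_l$, the vector $v(u)$ never vanishes.

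For an atom $a$ of $\nu$ put $e_a:=v(a)/|v(a)|$ and $\ell_a:=\nu(\{a\})|v(a)|^4$. Then

$$\sum_a\ell_ae_ae_a^\top=\mathrm{Id},\tag{11}$$

so that $\ell_a\le1$ and $\sum_a\ell_a=N$. Call $a$ *heavy* if $\ell_a\ge\kappa/2$. The other atoms contribute at most $N/2$ to this sum. Hence the number $h$ of heavy atoms is at least $\kappa n/2$.

For heavy $a$ define

$$s_a:=\langle e_a,v\rangle^2\Big(\langle e_a,v\rangle^2-\frac\kappa4|v|^2\Big)\in E_{4l},\qquad U_a:=\{s_a>0\}.$$

We have $\int\langle e_a,v\rangle^4d\nu\ge\ell_a$ and $\int\langle e_a,v\rangle^2|v|^2d\nu=1$. Thus $\int s_a\,d\nu\ge\kappa/4$. By (10) and the Cauchy–Schwarz inequality, $\sum_i\|v_i\|^2\le\sqrt Nn^{(2C_0+1)l}$, and therefore $\|s_a\|\le2N^{5/2}n^{(4C_0+2)l}$.

If $U_a$ contains no $u_i$, then $\int s_a\,d\nu'\le0$ for every $\nu'$, and $s_a$ satisfies (9) for large $n$. It remains to show that such an $a$ exists with high probability.

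By (11) we have $\sum_a\ell_a\langle e_a,v(u)\rangle^2=|v(u)|^2$. So every $u$ lies in at most $R:=8/\kappa^2$ of the sets $U_a$, and $\sum_a\bar Q(U_a)\le R$. By convexity, the expected number of sets $U_a$ containing no sample point is at least $h(1-R/h)^n$. For large $n$ this exceeds $c_\kappa n$ with some $c_\kappa>0$. Changing one $u_i$ changes the number of such sets by at most $R$. By McDiarmid's inequality (cf. [11]), this number is zero with probability at most $\exp(-2c_\kappa^2n/R^2)$. ∎

The last lemma extends polynomials from $V$ to functions in $H$ which vanish exactly at prescribed points. The construction imitates the use of elementary Blaschke–Potapov factors in matrix interpolation.

**Lemma 4.4** *Fix $\kappa>0$, a linear map $\pi:\mathbb R^d\to\mathbb R^p$, a polynomial $w$, and a polynomial $z\ge0$ with zero set $V$. Let $n$ be large, $l\le n$ and $N=\dim E_l\ge\kappa n$. Let $R_1,R_2\subset X$ have at most $N/2$ and $n$ points, respectively, and assume $z\ge1/n$ on $R_2$.*

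*Then there is an $s_0\in E_l$ with $\|s_0\|=1$ such that for every $s\in E_{4l}$ some $\varphi\in H$ satisfies*

$$\varphi=Gw^2\cdot(s_0^2s)\circ\pi\ \text{ on }V,\qquad\varphi=0\ \text{ on }R_1\cup R_2\cup\{w=0\},\qquad\|\varphi\|_H\le n^{8l}\|s\|.$$

***Proof:*** All functions below have the form $Gq$ with $\deg q<n^2$. By Lemma 4.1(ii), multiplying such a function by $s\circ\pi$, $s\in E_j$, increases its norm by a factor of at most $(Cn)^j\|s\|$. For multiplication by $w$, or by $1-z/z(x)$ with $x\in R_2$, the factor is at most $n^C$.

Let $F:=\{s\in E_l:s\circ\pi=0\text{ on }R_1\}$, so that $\dim F\ge N/2$. We start with the linear map $\Lambda:F\to H$, $\Lambda s:=Gw\cdot s\circ\pi$, whose norm is at most $n^C(Cn)^l$. We modify it once for each $x\in R_2$.

If the range of $\Lambda$ already vanishes at $x$, we do nothing. Otherwise, let $\psi$ be a unit vector of the range which is orthogonal to all elements of the range vanishing at $x$. Let $\Theta$ be the linear map which fixes these elements and sends $\psi$ to $(1-z/z(x))\psi$. We replace $\Lambda$ by $\Theta\Lambda$.

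The new range vanishes at $x$ and at all common zeros of the old range. The values of $\Lambda s$ on $V$ are unchanged. By Hadamard's inequality, the product of the singular values of $\Lambda$ grows by a factor of at most $n^C$.

After at most $n$ steps, the smallest singular value is at most $n^C(Cn)^ln^{2Cn/N}$. Since $n/N\le1/\kappa$ and $l\to\infty$, this is at most $n^{2l}$ for large $n$. Let $s_0$ be a corresponding unit singular vector. Then $\varphi:=(\Lambda s_0)\cdot w\cdot(s_0s)\circ\pi$ has the required properties. ∎

We can now bound the number of free support vectors on a single algebraic set. Apart from the absence of atoms, nothing is assumed about $P$ outside this set.

**Proposition 4.5** *Let $V$ be irreducible of dimension $p\ge1$, and let $Z$ be a countable union of proper algebraic subsets of $V$. Assume that $\mu:=P_X|_{V\setminus Z}$ satisfies $\dim\mu>p-1$ and that $\log(1/\lambda_n)=o(n^{1/p}\log n)$. Then the number of free support vectors in $V\setminus Z$, divided by $n$, tends to 0 in probability.*

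***Proof:*** By symmetry it suffices to count those with label $+1$. Fix $\varepsilon\in(0,1)$. Throughout, $n$ is large.

*Step 1: parameters.* Take $\pi$ and $c$ from Lemma 4.2 and put $C_0:=\max\{1,3/c\}$. Choose first $\delta_1>0$ and then $\delta\in(0,1)$ so small that $m:=\lfloor\delta_1n^{1/p}\rfloor$ and $l:=\lfloor\delta n^{1/p}\rfloor$ satisfy

$$1+\dim\Pi_m|_V\le\eta(\varepsilon/2)\,\varepsilon n,\qquad m^{-m/3}\le n^{-(7C_0+12)l}.\tag{12}$$

With $\kappa:=\delta^p/p!$ we have $N=\dim E_l\ge\kappa n$.

Only now do we choose $K\subset V\setminus Z$ as in Lemma 4.2, together with a polynomial $w$ which does not vanish identically on $V$, such that

$$\mu(V\setminus K)\le\varepsilon,\qquad P_X\big(V\setminus(K\cup\{w=0\})\big)\le\kappa/4.$$

Such a $w$ exists because any finite union of the sets forming $Z$ is a proper algebraic subset of $V$. We also fix a polynomial $z\ge0$ with zero set $V$.

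Let $S:=K\times\{1\}$, and let $\mathcal A$ be the event that at least $\varepsilon n$ samples in $S$ are free support vectors. With probability tending to 1, at most $2\varepsilon n$ samples lie in $V\setminus(Z\cup K)$. So it suffices to prove $P^n(\mathcal A)<\varepsilon$ for large $n$. Suppose that this fails along a subsequence, to which we restrict ourselves.

Then $P(S)>0$. The law $Q$ of $x$ given $(x,y)\in S$ satisfies $Q\le\mu/P(S)$. Hence (6) holds for $Q$ with a different $A$. Taking $t=C_0\log n$ gives

$$Q\big(|s\circ\pi|<n^{-C_0l}\|s\|\big)\le n^{-2}\quad(s\in E_l),\qquad Q\big(|w|<n^{-C}\big)\le n^{-2}.\tag{13}$$

*Step 2: resampling.* Let $I:=\{i:(x_i,y_i)\in S\}$. Let $R_1$ consist of the sample points in $V\setminus(K\cup\{w=0\})$ or in $\{0<z<1/n\}$, and let $R_2$ consist of those in $\{z\ge1/n\}$. Both sets are determined by the samples outside $I$.

Since $P_X(0<z<1/n)\to0$, the set $R_1$ has at most $\kappa n/2\le N/2$ points with probability tending to 1. We can therefore fix $I$ and the samples outside $I$ so that this bound holds and the conditional probability of $\mathcal A$ is at least $\varepsilon/2$. In particular $|I|\ge\varepsilon n$. From now on all probabilities are conditional on these data.

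The points $x_i$, $i\in I$, are i.i.d. with law $Q$. Let $T$ and $T'$ be two training sets obtained by drawing them independently. Denote the corresponding solutions by $g=f+b$ and $g'=f'+b'$, and their coefficients by $\alpha$ and $\alpha'$.

*Step 3: the solutions nearly agree on $V$.* For $T\in\mathcal A$ let $\rho$ be the smallest number with $Q(|g-1|\le\rho)\ge\varepsilon/2$, and put $B(T):=K\cap\{|g-1|\le\rho\}$. For $T\notin\mathcal A$ put $B(T):=\emptyset$.

Fix $g_0=f_0+b_0$ with $f_0\in H$ and $b_0\in\mathbb R$. We claim that with probability $1-o(1)$, uniformly in $g_0$,

$$|g-1|\le2r_m\|f-f_0\|_H\quad\text{on }B(T).\tag{14}$$

By (12) we can apply (VC) with $t=\varepsilon/2$ to the span of $g_0$ and $\Pi_m$, restricted to $K$. Let $T\in\mathcal A$ belong to the resulting event. Put $r:=r_m\|f-f_0\|_H$ and choose $q\in\Pi_m$ with $\|g-g_0-q\|_\infty\le r$. The set $\{|g_0+q-1|\le r\}$ contains all free support vectors with index in $I$, so its $Q$-measure is at least $\varepsilon/2$. On this set $|g-1|\le2r$. Hence $\rho\le2r$, which is (14).

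By independence and Jensen's inequality,

$$\mathbb E\,Q\big(B(T)\cap B(T')\big)=\int\Pr\big(x\in B(T)\big)^2dQ(x)\ge(\varepsilon^2/4)^2=:2\theta.$$

Thus $Q(B(T)\cap B(T'))\ge\theta$ with probability at least $\theta$. Independence also allows us to apply (14) to $T$ with $g_0\in\{0,g'\}$ and to $T'$ with $g_0\in\{0,g\}$. So with probability at least $\theta-o(1)$ we have $T,T'\in\mathcal A$, and

$$|g-1|\le2r_m\|f\|_H,\qquad|g'-1|\le2r_m\|f'\|_H,\qquad|g-g'|\le4r_m\|f-f'\|_H$$

on a set of $Q$-measure at least $\theta$. We work on this event.

Suppose that $h\in H$, $\beta\in\mathbb R$ and $|h+\beta|\le4r_m\|h\|_H$ on a set of $Q$-measure at least $\theta$. The polynomial from Lemma 4.1(i) is then bounded by $5r_m\|h\|_H$ on this set. Applying (6) with a fixed $t$ such that $Ae^{-ct}<\theta$, we find

$$\|h+\beta\|_V\le6e^{tm}r_m\|h\|_H\le m^{-m/3}\|h\|_H.$$

We use this for $g-1$, $g'-1$ and $g-g'$. The assumption on $\lambda_n$ gives $m^{-m/3}\lambda_n^{-1/2}\to0$, and hence

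$$g,g'>0\ \text{ on }V\cap X,\qquad\|g-g'\|_V\le m^{-m/3}\|f-f'\|_H.\tag{15}$$

*Step 4: the coefficients have nearly the same moments.* Define

$$\nu:=\sum_{i\in I}\alpha_i\delta_{x_i},\qquad\nu':=\sum_{i\in I}\alpha_i'\delta_{x_i'},\qquad\tau:=\sum_{i\notin I}y_i(\alpha_i-\alpha_i')\delta_{x_i}.$$

By (2),

$$2\lambda_n\langle f-f',\varphi\rangle_H=\int\varphi\,d(\nu-\nu'+\tau)\qquad\text{for all }\varphi\in H.\tag{16}$$

Constants integrate to zero against $\nu-\nu'+\tau$, since $\sum y_i\alpha_i=\sum y_i\alpha_i'=0$. Moreover, (3) gives $\int(g-g')\,d\tau\le0$. Taking $\varphi=f-f'$ we obtain

$$2\lambda_n\|f-f'\|_H^2\le\int(g-g')\,d(\nu-\nu')\le(|\nu|+|\nu'|)\,\|g-g'\|_V.$$

By (15) this implies

$$2\lambda_n\|f-f'\|_H\le m^{-m/3}(|\nu|+|\nu'|).\tag{17}$$

Consider a sample outside $I$ whose input is not in $R_1\cup R_2\cup\{w=0\}$. It lies in $K\times\{-1\}$, so $\alpha_i=\alpha_i'=1/n$ by (3) and (15). Hence $\tau$ is concentrated on $R_1\cup R_2\cup\{w=0\}$.

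Take $s_0$ from Lemma 4.4. It depends only on the fixed data. Put $W:=Gw^2(s_0\circ\pi)^2$, $\tilde\nu:=\pi_*(W\nu)$ and $\tilde\nu':=\pi_*(W\nu')$. Inserting the functions $\varphi$ of Lemma 4.4 into (16) and using (17), we get

$$\Big|\int s\,d(\tilde\nu-\tilde\nu')\Big|\le n^{8l}m^{-m/3}(|\nu|+|\nu'|)\,\|s\|\qquad\text{for all }s\in E_{4l}.$$

By (13), with probability at least $1-4/n$ we have $W\ge n^{-3C_0l}$ at all points $x_i,x_i'$ with $i\in I$. Then (12) yields

$$\Big|\int s\,d(\tilde\nu-\tilde\nu')\Big|\le n^{-(4C_0+4)l}(|\tilde\nu|+|\tilde\nu'|)\,\|s\|\qquad\text{for all }s\in E_{4l}.$$

Since $T\in\mathcal A$ we have $|\tilde\nu|>0$, and the choice $s=1$ shows $|\tilde\nu'|\le2|\tilde\nu|$.

Thus, with probability at least $\theta-o(1)$, the measures $\tilde\nu/|\tilde\nu|$ and $\tilde\nu'/|\tilde\nu|$ admit no $s$ satisfying (9). The first of them is determined by $T$. The second is carried by the points $\pi x_i'$, $i\in I$, which are independent of $T$. By (13) we may apply Lemma 4.3 conditionally on $T$ with $\bar Q=\pi_*Q$. It shows that this event has probability $o(1)$, a contradiction. ∎

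***Proof of Theorem 3.1:*** Let $Z_j$ be the union of the sets $V_i\cap V_j$ over all $i$ with $V_i\not\supset V_j$. Then $\mu_j(Z_j)=0$. If $V_i\supsetneq V_j$, then $p_j\le p_i-1$ and so $\mu_i(V_j)=0$. Hence $P_X|_{V_j\setminus Z_j}=\mu_j$, and Proposition 4.5 applies to every $V_j$. Finitely many of the sets $V_j\setminus Z_j$ carry all but an arbitrarily small part of $P_X$. Therefore $\#FSV/n\to0$ in probability.

By (4) it remains to show that, for $g=f_{T,\lambda_n}+b_{T,\lambda_n}$,

$$\mathcal R_{L,T}(g)\to2\mathcal R_P\quad\text{and}\quad\lambda_n\|f_{T,\lambda_n}\|_H^2\to0\quad\text{in probability.}\tag{18}$$

Given $\varepsilon>0$, choose $f_0\in H$ with $\mathcal R_{L,P}(f_0)<2\mathcal R_P+\varepsilon$. Comparing with $f_0$ in (1) shows that, with probability tending to 1,

$$\lambda_n\|f_{T,\lambda_n}\|_H^2+\mathcal R_{L,T}(g)\le2\mathcal R_P+\varepsilon.\tag{19}$$

For the lower bound, let $U$ be a finite union of sets $V_j$ with $P_X(U)\ge1-\varepsilon$, and let $m:=\lfloor\delta n^{1/p_*}\rfloor$. For small $\delta$, (VC) applies with $t=\varepsilon$ to the space spanned by $1_{X\setminus U}(x)$ and the functions $yq(x)1_U(x)$, $q\in\Pi_m$. Every set $\{x\in U,\ yq(x)\le0\}$ has probability at least $\mathcal R_P-\varepsilon$. So, with probability tending to 1, every $q\in\Pi_m$ satisfies $y_iq(x_i)\le0$ for at least $(\mathcal R_P-2\varepsilon)n$ samples. Since

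$$L(yq(x))\ge\int_{-1}^11\{y(q(x)-t)\le0\}\,dt,$$

we then have $\mathcal R_{L,T}(q)\ge2\mathcal R_P-4\varepsilon$ for all $q\in\Pi_m$. Lemma 4.1(i) now gives $\mathcal R_{L,T}(g)\ge2\mathcal R_P-4\varepsilon-r_m\lambda_n^{-1/2}$, and the last term tends to 0. Together with (19) this proves (18). ∎

***Proof of Theorem 3.5:*** We shall have $\lambda_n^*\ge n^{-2}$. The proof of (18), with $X$ in place of $U$ and $d$ in place of $p_*$, then applies to any $P$. So we only need to count free support vectors.

Let $\mu_0$ be the diffuse part of $P_X$ and let $U:=\bigcup_jV_j$. Each $V_j$ is the zero set of a non-zero function $Gz\in H$, so $\mu_0(U)=0$. As in the previous proof, Proposition 4.5 shows that $U$ contains $o(n)$ free support vectors in probability.

Outside $U$ we use the null-set argument of [2] and [9]. The constants $\pm1$ have $L$-risk larger than $2\mathcal R_P$, because $P$ has two non-vanishing classes. By (18) there is thus a $c>0$ such that, with probability tending to 1, $g$ has uniform distance at least $c$ from both constants.

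For $r\in\mathbb N$ let $\mathcal F_r$ be the set of all $f+b$ with this property and with $\|f\|_H\le r$, $|b|\le r+1$. This set is compact in $C(X)$. For each $\phi\in\mathcal F_r$ there is a $\delta_\phi>0$ with $\mu_0(||\phi|-1|\le\delta_\phi)\le1/r$. Finitely many of the open balls with centers $\phi$ and radii $\delta_\phi$ cover $\mathcal F_r$.

By the law of large numbers there is therefore a strictly increasing sequence $(n_r)$ with the following property. For $n\ge n_r$, with probability at least $1-1/r$, every function in $\mathcal F_r$ takes the values $\pm1$ at no more than $2n/r$ samples outside $U$.

Put $\lambda_n^*:=r^{-2}$ for $n_r\le n<n_{r+1}$, and $\lambda_n^*:=1$ for $n<n_1$. If $\lambda_n\ge\lambda_n^*$, then $\|f_{T,\lambda_n}\|_H\le r$. If there is a free support vector, then also $|b_{T,\lambda_n}|\le r+1$. Hence, with probability tending to 1, at most $2n/r$ free support vectors lie outside $U$. ∎

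***Proof of Theorem 3.6:*** We imitate, along a subsequence, the high-dimensional situation of [8] in which the SVM interpolates the labels.

Consider the following orthonormal basis of $L^2(P_X)$. Let $\phi_0=1$, and let $\phi_1$ be the label. Then list, for $j=1,2,\dots$, the four functions which equal $2\cos j\vartheta$ or $2\sin j\vartheta$ on one circle and 0 on the other, where $\vartheta$ is the polar angle. Extend each $\phi_i$ to a polynomial on $\mathbb R^2$. With $z(x):=(|x|^2-1)(|x|^2-4)$ put

$$k_*(x,x'):=z(x)z(x')k(x,x')+\sum_{i\ge0}\omega_i\phi_i(x)\phi_i(x').$$

Here $\omega_0=\omega_1=1$. For $i\ge2$ we require $\omega_i>0$ and $\omega_i|\phi_i|^2\le2^{-i}$ on the complex ball of radius $i$. Then $k_*$ is entire.

The RKHS of $k_*$ contains $zH$ and all $\phi_i$. Every polynomial is a linear combination of the $\phi_i$ plus a polynomial multiple of $z$. Hence $k_*$ is universal. The first term of $k_*$ vanishes on the samples.

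Let $\mathbf K$ be the Gram matrix of $k_*$ and let $c_i:=y_i\alpha_i/(2\lambda)$. The dual problem amounts to minimizing $c^\top\mathbf Kc-2y^\top c$ subject to $\sum_ic_i=0$ and $0\le2\lambda y_ic_i\le1/n$. Suppose that the minimizer without the box constraints satisfies

$$0<ny_ic_i<2\qquad\text{for all }i.\tag{20}$$

Then it solves the dual problem for every $\lambda\le1/4$, and all samples are support vectors. We choose the weights in blocks so that (20) has probability greater than $1-1/r$ at a sample size $n_r$.

Suppose that $\omega_0,\dots,\omega_M$ have been fixed, covering all frequencies up to some bound. Let $\Phi:=(\phi_j(x_i))_{i\le n,\ 0\le j\le M}$ and $e:=(0,1,0,\dots,0)^\top$. Since $\Phi^\top\Phi/n\to\mathrm{Id}$, the shortest solution $c=\Phi(\Phi^\top\Phi)^{-1}e$ of $\Phi^\top c=e$ satisfies $\max_i|ny_ic_i-1|\to0$ in probability. Fix $n_r>n_{r-1}$ such that, with probability greater than $1-1/r$, the matrix $\Phi$ has full column rank and this solution satisfies (20). As (20) is an open condition, the probability bound survives the following three choices.

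First, let $\mathbf K'$ be the Gram matrix of $(4D)^{-1}\sum\phi_i(x)\phi_i(x')$, where the sum runs over the next $D$ frequencies. Its entries are 0 for points on different circles, and averages of $\cos j(\vartheta-\vartheta')$ over $D$ consecutive $j$ otherwise. So $\mathbf K'\to\mathrm{Id}$ almost surely as $D\to\infty$. We fix $D$ so large that, with probability greater than $1-1/r$, in addition $\mathbf K'$ is positive definite and the minimizer of $c^\top\mathbf K'c$ subject to $\Phi^\top c=e$ satisfies (20).

Second, give this block the common weight $\omega/(4D)$ and omit all later terms for the moment. On $\{\sum_ic_i=0\}$ the objective becomes

$$\big((\Phi^\top c)_1-1\big)^2-1+\sum_{j=2}^M\omega_j(\Phi^\top c)_j^2+\omega\,c^\top\mathbf K'c.$$

This is a quadratic penalty version of the preceding constrained problem. Its minimizer therefore converges to the constrained minimizer as $\omega\to0$, and we fix a sufficiently small $\omega>0$.

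Third, the minimizer depends continuously on the positive definite Gram matrix. So the bound remains valid provided that the sum of all later weights is small enough.

Each stage imposes only positive upper bounds on the later weights and their sum. If every block uses at most half of what these bounds still allow, the construction continues indefinitely. ∎
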